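# Replicable Principal Component Analysis with coVariance Filters

Claude

*Autonomous unpublished manuscript*

## Abstract

Principal component analysis (PCA) can return very different subspaces on two samples from the same population when eigenvalues are close. An algorithm is *ρ-replicable* if two runs with the same random seed and independent samples return exactly the same output with probability at least $1-\rho$. We determine the sample complexity of replicable PCA up to absolute constants, with no eigengap assumption. For data in the unit ball of $\mathbb R^m$, finding $k\le m/2$ components with excess reconstruction error $\varepsilon$ takes

$$\Theta\left(\frac1{\rho^2}\Big(\frac{k^3}{\varepsilon^2}+\frac{k^2m}{\varepsilon}\Big)\right)$$

samples. In contrast to replicable mean estimation, the dimension does not multiply $\varepsilon^{-2}$. Our algorithm passes white noise through a smooth filter of the sample covariance matrix, whose sharpness is matched to the fourth moments of the data. The sample-optimal algorithm is not known to be efficient. We also give a polynomial-time version that uses a factor $O(mk)$ more samples.

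## 1 Introduction

PCA is often the first step of a statistical analysis, and any variability in the components is passed on to every later step. The resulting lack of reproducibility has been a concern in fields such as population genetics [7]. Impagliazzo, Lei, Pitassi and Sorrell [2] formalized replicability as the requirement that an analysis, repeated on fresh data with the same seed, give the identical answer. The cost of this requirement is understood for high-dimensional mean estimation [5]. To our knowledge it has remained open for PCA, even for a single component. The difficulty is that, without an eigengap, there is no stable target that both runs could estimate and then round.

Sihag, Mateos, McMillan and Ribeiro [1] observed that a smooth function $h$ of the sample covariance matrix, which they call a *coVariance filter*, is stable even when the eigenvectors are not. The reciprocal eigengap in the perturbation of an eigenvector is cancelled by the difference $h(\lambda_i)-h(\lambda_j)$. The slope that $h$ can afford near $\lambda_i$ is set by a fourth moment of the data in the corresponding direction. They use this observation to prove the stability of a neural network architecture. We use it to design a stable *probability distribution* over subspaces, and from it an optimal replicable algorithm.

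### 1.1 PCA and Replicability

Let $X\in\mathbb R^m$ be a random vector with finite fourth moments, and let $\mathcal S=(x_1,\dots,x_n)$ consist of independent copies of $X$. Define

$$C=\mathbb E[XX^{\mathsf T}],\qquad \hat C=\frac1n\sum_{i=1}^n x_ix_i^{\mathsf T}.$$

For centered PCA, one replaces $X$ by half the difference of two independent copies. We assume that

$$\mathbb E\big[\|X\|^2XX^{\mathsf T}\big]\preceq C. \tag{1}$$

This holds whenever $\|X\|\le1$. It implies $\operatorname{tr}C\le1$, because $(\operatorname{tr}C)^2\le\mathbb E\|X\|^4\le\operatorname{tr}C$.

Let $A\succeq0$ have eigenvalues $\lambda_1(A)\ge\lambda_2(A)\ge\cdots$. The excess reconstruction error of a rank-$k$ orthogonal projection $\Pi$ is

$$\operatorname{ex}_A(\Pi)=\sum_{i=1}^k\lambda_i(A)-\operatorname{tr}(\Pi A).$$

**Definition 1 (Replicable PCA).** Let $\mathcal A(\mathcal S;r)$ be an algorithm with seed $r$ that outputs a rank-$k$ projection. It solves $(\varepsilon,\rho)$-replicable PCA on a class of distributions if, for every member of the class and independent samples $\mathcal S,\mathcal S'$,

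$$\mathbb P\big(\mathcal A(\mathcal S;r)\ne\mathcal A(\mathcal S';r)\big)\le\rho,\qquad \mathbb P\big(\operatorname{ex}_C(\mathcal A(\mathcal S;r))>\varepsilon\big)\le\tfrac1{40}.$$

We write $\lesssim$ for inequality up to an absolute constant, $\mathrm{TV}$ for total variation distance, and $d_H^2(p,q)=\int(\sqrt p-\sqrt q)^2$ for squared Hellinger distance. We use the standard bounds $\mathrm{TV}\le d_H$ and $d_H^2\le\min\{2,\mathrm{KL}\}$.

### 1.2 Contributions

Our results are stated in terms of

$$N_*=\frac1{\rho^2}\Big(\frac{k^3}{\varepsilon^2}+\frac{k^2m}{\varepsilon}\Big).$$

**Optimal replicable PCA:** $O(N_*)$ samples suffice for every distribution satisfying (1) (Theorem 3). There are no logarithmic factors and no conditions on the spectrum. For $\varepsilon\le k/m$, the bound does not depend on the dimension.

**Matching lower bound:** $\Omega(N_*)$ samples are necessary, even for data on the unit sphere (Theorem 5). The same arguments give the tight bound $\Theta(k^3m^2/(\varepsilon\rho)^2)$ for Gaussian data with $\|C\|\le1$ (Corollary 1).

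**Polynomial time:** For data in the unit ball, $O(mkN_*)$ samples suffice in expected polynomial time (Theorem 4).

### 1.3 Related Work

**Replicability:** Bun et al. [3] and Kalavasis et al. [4] showed that correlated sampling turns stability in total variation into replicability. Hopkins et al. [5] characterized replicable mean estimation through isoperimetric tilings. Our lower bound adapts their strategy of fixing the seed and studying the regions on which one output dominates. Eaton et al. [6] gave a replicable estimator of the whole covariance matrix.

The best gap-free PCA bound that we can extract from these methods comes from adding Gaussian noise of entrywise size $1/(\rho\sqrt n)$ to $\hat C$, as in [8], and applying correlated sampling. The excess error is then $O(k\sqrt m/(\rho\sqrt n))$, which gives $n=O(k^2m/(\varepsilon\rho)^2)$. Theorem 3 improves on this by a factor of order $\min\{m/k,1/\varepsilon\}$. In polynomial time, entrywise randomized rounding in the manner of [2] gives $O(k^2m^3/(\varepsilon\rho)^2)$, which Theorem 4 improves.

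**Other forms of stable PCA:** Private PCA [8, 9, 10] limits the influence of one observation. Consistent low-rank approximation [11] limits the movement of a subspace along a stream. Neither requires identical outputs after the whole sample is replaced.

**Tools:** Sampling components one at a time with deflation follows [9]. Squared resolvents appear as weights in [12], and [13] compresses such weights using a few Gaussian vectors so that inverse moments are finite. Lemma 4 is a variant of the approximate Hellinger chain rule of [14].

## 2 Resolvent coVariance Filters

Fix $\delta\in(0,1]$. In this section, $A\succeq0$ acts on a nonzero subspace of $\mathbb R^m$ and has eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$.

**Definition 2 (Resolvent Filter).** For a *pole* $\mu>\lambda_1$, let $R=(\mu I-A)^{-1}$. The resolvent filter and its frequency response are

$$H=AR=\mu R-I,\qquad h(\lambda)=\frac{\lambda}{\mu-\lambda}.$$

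A pole close to $\lambda_1$ makes the filter selective but sensitive to sampling error. We locate the pole using

$$s_p(\mu)=\mu^{-p}+\sum_j\frac{\lambda_j}{(\mu-\lambda_j)^p},\qquad p=2,3.$$

On $(\lambda_1,\infty)$, the function $s_2$ decreases from $\infty$ to $0$, and $s_2'=-2s_3$.

**Definition 3 (Filter Sampler).** Let $\sigma^2=1/(\delta m)$. On input $A$:

1. Draw $\xi>0$ with density $\xi e^{-\xi}$, and let $\mu$ solve $\delta^2s_2(\mu)=\xi$.
2. Draw $y_1,\dots,y_8$ independently from $\mathcal N(0,F)$, where $F=H^2+\sigma^2I$.
3. Choose an index $l$ with probability proportional to $\|y_l\|^2$, and return $u=y_l/\|y_l\|$.

The pole has density

$$p_A(\mu)=2\delta^4s_2(\mu)s_3(\mu)e^{-\delta^2s_2(\mu)},\qquad \mu>\lambda_1. \tag{2}$$

We denote the law of $(y_1,\dots,y_8)$ given $\mu$ by $G_{A,\mu}$. For $\mu\le\lambda_1$, which the sampler never draws, we let $G_{A,\mu}$ be standard Gaussian.

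**Theorem 1 (Accuracy of the Filter Sampler).** If $\operatorname{tr}A\le1$, then $\mathbb E[u^{\mathsf T}Au]\ge\lambda_1-12\delta$.

*Proof.* See Appendix A.

## 3 Replicable PCA

We obtain $k$ components by cascading the sampler. Given $A\succeq0$ on $\mathbb R^m$, for $t=1,\dots,k$ let $V_t=\{u_1,\dots,u_{t-1}\}^\perp$, and draw $u_t$ by applying Definition 3 to the compression of $A$ to $V_t$. Let $Q_A$ be the law of $\Pi=\sum_tu_tu_t^{\mathsf T}$.

By Cauchy interlacing, the compression to $V_t$ has top eigenvalue at least $\lambda_t(A)$. Hence, for $\operatorname{tr}A\le1$, Theorem 1 gives

$$\mathbb E_{\Pi\sim Q_A}\operatorname{ex}_A(\Pi)\le12k\delta. \tag{3}$$

Since $F\succeq\sigma^2I$, each $u_t$ has a positive density on the unit sphere of $V_t$. Thus $Q_A$ has a positive density with respect to the uniform law on rank-$k$ projections. The seed enters through the following known result.

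**Lemma 1 (Correlated Sampling [15, 16]).** Let $\nu$ be a probability measure. Let $r$ consist of independent draws $z_1,z_2,\dots$ from $\nu$ and the arrival times $t_1<t_2<\cdots$ of an independent unit-rate Poisson process. For a law $Q$ with density $q$ relative to $\nu$, let $\mathrm{CS}(Q;r)$ be the $z_i$ that minimizes $t_i/q(z_i)$. Then $\mathrm{CS}(Q;r)\sim Q$, and any two such laws satisfy

$$\mathbb P\big(\mathrm{CS}(Q;r)\ne\mathrm{CS}(Q';r)\big)\le2\,\mathrm{TV}(Q,Q').$$

Given a bound $q\le M$, the minimizer is found after examining $O(M)$ points in expectation.

**Definition 4 (Replicable Filter PCA).** Set $\delta=\varepsilon/(96k)$. Let $\tilde Q_A$ be the probability measure proportional to $\omega_A\,dQ_A$, where

$$\omega_A(\Pi)=\min\big\{1,\max\{0,\,2-4\operatorname{ex}_A(\Pi)/\varepsilon\}\big\}.$$

The algorithm returns $\mathrm{CS}(\tilde Q_{\hat C};r)$, with $\nu$ uniform on rank-$k$ projections.

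The weight $\omega_A$ is positive on a nonempty open set, so $\tilde Q_A$ is well defined. Its purpose is to turn the expectation bound (3) into a high-probability guarantee.

## 4 Stability Analysis

We compare the algorithm run on $\hat C$ with an ideal run on $C$. We first treat one round and then the cascade.

### 4.1 Stability of the Filter Sampler

Define $\Lambda=\delta^{-2}+m/\delta$.

**Theorem 2 (Stability of One Round).** Assume (1). Let $A$ and $\hat A$ be the compressions of $C$ and $\hat C$ to a fixed subspace. Then

$$\mathbb E_{\mathcal S}\Big[d_H^2(p_A,p_{\hat A})+\mathbb E_{\mu\sim p_A}\,d_H^2(G_{A,\mu},G_{\hat A,\mu})\Big]\lesssim\frac{\Lambda}{n}.$$

*Proof.* See Appendix B.

Three features of the filter account for this bound. Write $E=\hat A-A$, and let $v_j$ be the eigenvectors of $A$.

**Cancellation of eigengaps:** The divided differences of the response are

$$\frac{h(\lambda_i)-h(\lambda_j)}{\lambda_i-\lambda_j}=\frac{\mu}{(\mu-\lambda_i)(\mu-\lambda_j)}.$$

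This is the cancellation used in [1]. The expression factors, so all orders of the perturbation are controlled by the single matrix $RE$.

**Calibration by fourth moments:** On the full space, the kurtosis parameters of [1] are $\kappa_j^2=\mathbb E\|XX^{\mathsf T}v_j\|^2-\lambda_j^2$, and (1) gives $\kappa_j^2\le\lambda_j$. Therefore

$$\mathbb E\|RE\|_F^2=\frac1n\sum_j\frac{\kappa_j^2}{(\mu-\lambda_j)^2}\le\frac{s_2(\mu)}n.$$

Step 1 of the sampler places the pole where this bound is of order $1/(\delta^2n)$.

**Role of the dimension:** Hellinger distance measures the change in $F$ relative to $F$ itself. A change confined to the leading eigenspace is masked by the large variance there. The noise floor $\sigma^2$ costs only a factor $1+\delta m$, which produces the term $m/\delta$ in place of $m/\delta^2$.

### 4.2 Stability of Replicable PCA

**Theorem 3 (Upper Bound).** There is an absolute constant $c$ such that, for all $1\le k\le m$, $\varepsilon,\rho\in(0,1]$ and $n\ge cN_*$, Definition 4 solves $(\varepsilon,\rho)$-replicable PCA on the class (1). If $\|X\|\le1$, the excess error exceeds $\varepsilon$ with probability at most $e^{-n\varepsilon^2/32}$.

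*Proof.* See Appendix C.

All $k$ rounds use the same sample. This is possible because the analysis follows the subspaces of the ideal run, which are independent of the data.

**Remark 1 (Computational Complexity).** Drawing from $Q_{\hat C}$ takes polynomial time, but we do not know how to perform its correlated sampling efficiently. Coupling one scalar at a time is efficient and costs more samples. Below, time is measured in real arithmetic with eigendecompositions and elementary functions.

**Theorem 4 (Polynomial Time).** For data in the unit ball, $(\varepsilon,\rho)$-replicable PCA can be solved with $O(mkN_*)$ samples in expected time polynomial in $m$, $1/\varepsilon$ and $1/\rho$.

*Proof.* See Appendix D.

## 5 Lower Bound

**Theorem 5 (Lower Bound).** Let $1\le k\le m/2$, $\varepsilon\le10^{-3}$ and $\rho\le1/10$. Every algorithm that solves $(\varepsilon,\rho)$-replicable PCA for all distributions on the unit sphere uses $n\gtrsim N_*$ samples.

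*Proof.* See Appendix E.

One family yields both terms of $N_*$. It consists of normalized samples from $\mathcal N(0,I+\theta P)$, where $P$ is a rank-$k$ projection and $\theta\asymp m\varepsilon/k$. The Fisher information of the Gaussian model for a rotation of $P$ is $\theta^2/(1+\theta)$. The two terms correspond to $\theta\le1$ and $\theta\ge1$.

**Corollary 1 (Gaussian Data).** Let $1\le k\le m/2$, $\varepsilon\le k/80$ and $\rho\le1/10$. For centered Gaussian data with $\|C\|\le1$, the sample complexity of $(\varepsilon,\rho)$-replicable PCA is $\Theta(k^3m^2/(\varepsilon\rho)^2)$.

*Proof.* See Appendix E.

## 6 Conclusions

We have determined the sample complexity of replicable PCA up to constants. The upper bound samples through a coVariance filter that is only as sharp as the fourth moments allow. The lower bound shows that no other method does better. Whether $O(N_*)$ samples suffice in polynomial time remains open. An analogous computational question arises for mean estimation in [5].

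## A Accuracy of the Filter Sampler

**Proof of Theorem 1.** Condition on $\mu$, and write $h_j=h(\lambda_j)$ and $s_2=\xi/\delta^2$. Since $1+h_j=\mu/(\mu-\lambda_j)$, $\lambda_j<\mu$ and $\sum_j\lambda_j\le1$,

$$s_2=\mu^{-2}\Big(1+\sum_j\lambda_j(1+h_j)^2\Big)\le\frac3{\mu^2}+\frac{2\|H\|_F^2}{\mu}.$$

If $3/\mu^2\ge s_2/2$, the loss $\lambda_1-u^{\mathsf T}Au$ is at most $\mu\le\sqrt{6/s_2}\le4\delta/\sqrt\xi$.

Otherwise $\|H\|_F^2\ge\mu s_2/4$. Put $f_j=h_j^2+\sigma^2$. Averaged over the index $l$, the loss equals $T_1/T_2$, where

$$T_1=\sum_j(\lambda_1-\lambda_j)f_j\chi_j,\qquad T_2=\sum_jf_j\chi_j,$$

and each $\chi_j$ is chi-squared with 8 degrees of freedom. We have $\mathbb E\chi_j^2=80$ and $\mathbb E\chi_j^{-2}=1/24$. Jensen's inequality gives

$$\mathbb ET_1^2\le80\Big(\sum_j(\lambda_1-\lambda_j)f_j\Big)^2,\qquad \mathbb ET_2^{-2}\le\frac1{24}\Big(\sum_jf_j\Big)^{-2}.$$

Moreover $\sum_jf_j\ge\|H\|_F^2$. Using $(\mu-\lambda_j)h_j=\lambda_j$ and $\sum_j\lambda_j^2\le\mu$,

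$$\sum_j(\lambda_1-\lambda_j)f_j\le\sum_j\lambda_jh_j+m\mu\sigma^2\le\sqrt\mu\,\|H\|_F+\frac\mu\delta.$$

By Cauchy–Schwarz,

$$\mathbb E\frac{T_1}{T_2}\le2\Big(\frac{\sqrt\mu}{\|H\|_F}+\frac{\mu}{\delta\|H\|_F^2}\Big)\le\frac{4\delta}{\sqrt\xi}+\frac{8\delta}{\xi}.$$

The last expression bounds the conditional expected loss in both cases. Since $\mathbb E\xi^{-1}=1$ and $\mathbb E\xi^{-1/2}\le1$, the theorem follows. ∎

## B Stability of the Filter Sampler

We first prove two deterministic lemmas. Let $A,\hat A\succeq0$ act on the same subspace, let $E=\hat A-A$, and let hats denote quantities computed from $\hat A$. For $\mu>\lambda_1$, set $\tau=\|RE\|_F$.

The symmetric matrix $R^{1/2}ER^{1/2}$ is similar to $RE$, so its operator norm is at most $\tau$. Hence

$$(1-\tau)(\mu I-A)\preceq\mu I-\hat A\preceq(1+\tau)(\mu I-A).$$

For $\tau\le1/2$, it follows that

$$\mu>\hat\lambda_1\qquad\text{and}\qquad|\hat\lambda_j-\lambda_j|\le\tau(\mu-\lambda_j)\ \text{ for all }j. \tag{4}$$

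**Lemma 2 (Filtered Noise).** Let $\zeta=\tau\sqrt{1+\delta m}$. If $\zeta\le1/10$, then $\mathrm{KL}(G_{A,\mu}\|G_{\hat A,\mu})\le200\zeta^2$. In all cases, $d_H^2(G_{A,\mu},G_{\hat A,\mu})\le200\zeta^2$.

*Proof.* The second claim follows from the first and $d_H^2\le\min\{2,\mathrm{KL}\}$. Suppose $\zeta\le1/10$, so that (4) holds. Put $K=RE$ and $D=\hat H-H$. The resolvent identity $\hat R-R=RE\hat R$ gives $D=K(I+H+D)$, that is,

$$D=(I-K)^{-1}K(I+H).$$

Let $W=F^{-1/2}$, which commutes with $H$. Then $\|WH\|\le1$ and

$$\|(I+H)W\|^2=\max_j\frac{(1+h_j)^2}{h_j^2+\sigma^2}\le1+\sigma^{-2}=1+\delta m.$$

Thus $\|DW\|_F\le2\zeta$. Since $D$ is symmetric and $\hat F-F=HD+DH+D^2$,

$$\|W\hat FW-I\|_F\le2\|DW\|_F+\|DW\|_F^2\le5\zeta\le\tfrac12.$$

Let $e_j$ be the eigenvalues of $W\hat FW-I$. For one Gaussian vector, the divergence is

$$\frac12\sum_j\Big(\log(1+e_j)-\frac{e_j}{1+e_j}\Big)\le\frac12\sum_j\frac{e_j^2}{1+e_j}\le25\zeta^2.$$

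There are eight independent vectors. ∎

**Lemma 3 (The Pole).** Let $\eta(\mu)=\|RE\|_F+\sqrt m\|E\|_F$ and $w(\mu)=(1+\delta^2s_2(\mu))\,\eta(\mu)$. Then

$$d_H^2(p_A,p_{\hat A})\lesssim\mathbb E_{\mu\sim p_A}w(\mu)^2.$$

*Proof.* We first show that, for an absolute constant $c_0\ge1$,

$$|\hat s_p/s_p-1|\le c_0\eta\qquad\text{whenever }\eta\le\tfrac12,\quad p=2,3. \tag{5}$$

Let $\tilde s_p=\mu^{-p}+\sum_j\hat\lambda_j(\mu-\lambda_j)^{-p}$. By (4), $\hat s_p/\tilde s_p$ lies between $(1+\tau)^{-p}$ and $(1-\tau)^{-p}$.

To compare $\tilde s_p$ with $s_p$, we split the indices. If $\lambda_j\ge\mu/2$, then (4) gives $|\hat\lambda_j-\lambda_j|\le\tau\lambda_j$. Otherwise $(\mu-\lambda_j)^{-p}\le8\mu^{-p}$. The Hoffman–Wielandt inequality gives $\sum_j|\hat\lambda_j-\lambda_j|\le\sqrt m\|E\|_F$. Together these yield $|\tilde s_p-s_p|\le8\eta s_p$, which proves (5).

We may assume $E\ne0$. Since $\|RE\|_F^2=\sum_j\|Ev_j\|^2/(\mu-\lambda_j)^2$, the function $w$ is continuous and nonincreasing. It tends to infinity as $\mu\downarrow\lambda_1$. Let $w_0=1/(2c_0)$. If $w>w_0$ everywhere, the lemma follows from $d_H^2\le2$. Otherwise $\{w\le w_0\}=[\mu_*,\infty)$ for some $\mu_*>\lambda_1$, and

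$$d_H^2(p_A,p_{\hat A})=\underbrace{\int_{\mu_*}^\infty(\sqrt{p_A}-\sqrt{p_{\hat A}})^2}_{\text{Term 1}}+\underbrace{\int_0^{\mu_*}(\sqrt{p_A}-\sqrt{p_{\hat A}})^2}_{\text{Term 2}}.$$

**Analysis of Term 1:** For $\mu\ge\mu_*$, (2) and (5) give

$$\Big|\log\frac{p_{\hat A}}{p_A}\Big|\le4c_0\eta+c_0\delta^2s_2\eta\le4c_0w\le2.$$

The integrand is therefore $O(w^2p_A)$.

**Analysis of Term 2:** This term is at most the sum of the masses that the two laws give to $(0,\mu_*)$. These masses are $\Psi(\xi_*)$ and $\Psi(\hat\xi_*)$, where

$$\Psi(x)=(1+x)e^{-x},\qquad \xi_*=\delta^2s_2(\mu_*),\qquad\hat\xi_*=\delta^2\hat s_2(\mu_*).$$

By (5), $|\hat\xi_*-\xi_*|\le c_0w(\mu_*)\le1/2$. Since $\log\Psi$ is 1-Lipschitz on $[0,\infty)$, we get $\Psi(\hat\xi_*)\le2\Psi(\xi_*)$. Finally,

$$\Psi(\xi_*)=\mathbb P_{p_A}(w>w_0)\le\mathbb E_{p_A}w^2/w_0^2. \qquad ∎$$

**Proof of Theorem 2.** Let $X_V$ be the projection of $X$ onto the given subspace. For any fixed symmetric $M$ on that subspace, independence of the samples and (1) give

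$$\mathbb E_{\mathcal S}\|ME\|_F^2\le\frac1n\mathbb E\big[\|X_V\|^2X_V^{\mathsf T}M^2X_V\big]\le\frac{\operatorname{tr}(M^2A)}n.$$

Taking $M=R$ and $M=I$, we obtain for each fixed $\mu$, with $\xi=\delta^2s_2(\mu)$,

$$\mathbb E_{\mathcal S}\|RE\|_F^2\le\frac{\xi}{\delta^2n},\qquad\mathbb E_{\mathcal S}\|E\|_F^2\le\frac1n. \tag{6}$$

Under $p_A$, the variable $\xi$ is independent of $\mathcal S$ and has density $\xi e^{-\xi}$. Lemma 3 bounds the first term of the theorem by $O((\delta^{-2}+m)/n)$. Lemma 2 bounds the second by $O((1+\delta m)/(\delta^2n))$. Both are $O(\Lambda/n)$. ∎

## C Stability of Replicable PCA

**Lemma 4 (Chain Rule).** Let $\mathsf P$ and $\mathsf Q$ be the laws of finite sequences generated by conditional densities $p_i$ and $q_i$. Let $\mathcal H=\sum_i\mathbb E_{\mathsf P}\,d_H^2(p_i,q_i)$, where both densities are conditioned on the same history, drawn from $\mathsf P$. Then $\mathrm{TV}(\mathsf P,\mathsf Q)\le9\sqrt{\mathcal H}$.

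*Proof.* We may assume $\mathcal H\le1$. Work under $\mathsf P$, and let $\ell_i=\sqrt{q_i/p_i}$ at the realized outcome. Given the history, $\ell_i-1$ has mean $-d_H^2(p_i,q_i)/2$ and second moment at most $d_H^2(p_i,q_i)$. Markov's inequality and the orthogonality of martingale differences give

$$\mathsf P\big(\min_i\ell_i<\tfrac12\big)\le4\mathcal H,\qquad\mathbb E\Big|\sum_i(\ell_i-1)\Big|\le\sqrt{\mathcal H}+\frac{\mathcal H}2.$$

If every $\ell_i\ge1/2$, then $\log\ell_i\ge(\ell_i-1)-(\ell_i-1)^2$, so

$$1-\prod_i\ell_i^2\le-2\sum_i\log\ell_i\le2\Big|\sum_i(\ell_i-1)\Big|+2\sum_i(\ell_i-1)^2.$$

Hence $\mathrm{TV}(\mathsf P,\mathsf Q)=\mathbb E(1-\prod_i\ell_i^2)_+\le2\sqrt{\mathcal H}+7\mathcal H\le9\sqrt{\mathcal H}$. ∎

**Proof of Theorem 3.** For fixed $\mathcal S$, apply Lemma 4 to the sequence of poles, Gaussian vectors and indices in the $k$ rounds. Take $\mathsf P$ to be the run on $C$ and $\mathsf Q$ the run on $\hat C$. The index steps have identical conditional laws. Under $\mathsf P$, each $V_t$ is independent of $\mathcal S$, so Theorem 2 applies conditionally on $V_t$. By Jensen's inequality,

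$$\mathbb E_{\mathcal S}\mathrm{TV}(Q_C,Q_{\hat C})\lesssim\sqrt{k\Lambda/n}. \tag{7}$$

Let $\Gamma=\sup_\Pi|\operatorname{tr}(\Pi(\hat C-C))|$, with the supremum over rank-$k$ projections. Then $\Gamma\le\sqrt k\|\hat C-C\|_F$, so $\mathbb E\Gamma^2\le k/n$ by (6). Also $|\operatorname{ex}_C-\operatorname{ex}_{\hat C}|\le2\Gamma$, and therefore $|\omega_C-\omega_{\hat C}|\le8\Gamma/\varepsilon$.

**Replicability:** By (3) and Markov's inequality, $\int\omega_C\,dQ_C\ge1/2$. If $f,g\ge0$ have positive integrals, their normalizations are at total variation distance at most $\|f-g\|_1/\int f$. Thus

$$\mathrm{TV}(\tilde Q_C,\tilde Q_{\hat C})\le4\,\mathrm{TV}(Q_C,Q_{\hat C})+16\Gamma/\varepsilon.$$

By (7), the expectation of this distance is $O(\sqrt{k\Lambda/n})$. By Lemma 1, each run differs from $\mathrm{CS}(\tilde Q_C;r)$ with probability at most twice that expectation. Since $k\Lambda\asymp\rho^2N_*$, the two runs disagree with probability at most $\rho$ when $c$ is large enough.

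**Accuracy:** The output satisfies $\operatorname{ex}_{\hat C}\le\varepsilon/2$ almost surely, so failure requires $\Gamma>\varepsilon/4$. This event has probability at most $16k/(n\varepsilon^2)\le1/40$. If $\|X\|\le1$, changing one sample changes $\Gamma$ by at most $1/n$. Since $\mathbb E\Gamma\le\varepsilon/8$, McDiarmid's inequality gives the bound $e^{-n\varepsilon^2/32}$. ∎

## D The Polynomial-Time Algorithm

**Proof of Theorem 4.** Take $\delta=\varepsilon/(2000k)$ and draw from $Q_{\hat C}$ one scalar at a time. In round $t$, use an orthonormal basis of $V_t$ computed deterministically from $u_1,\dots,u_{t-1}$. Draw the pole, and then each of the at most $8m$ Gaussian coordinates from its conditional law given the earlier ones. Each draw uses Lemma 1 with its own independent seed and with $\nu$ the standard Cauchy law. Choose the index $l$ using a uniform variable from the seed.

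**Accuracy:** Since $\operatorname{tr}\hat C\le1$, (3) gives $\mathbb P(\operatorname{ex}_{\hat C}>\varepsilon/2)\le1/80$. As in Appendix C, $\mathbb P(\Gamma>\varepsilon/4)\le1/80$ for the stated sample size.

**Replicability:** Compare with the run on $C$ that uses the same seeds. A given scalar is the first disagreement with probability at most twice the expected total variation distance between its two conditional laws, evaluated along the run on $C$. By Theorem 2, each pole contributes $O(\sqrt{\Lambda/n})$.

For the Gaussian coordinates of a round, condition on $\mathcal S$, $V_t$ and $\mu$. If $\zeta\le1/10$, their expected conditional divergences sum to at most $200\zeta^2$, by Lemma 2 and the chain rule for KL divergence. Pinsker's inequality and Cauchy–Schwarz then bound their total contribution by $O(\sqrt m\,\zeta)$. If $\zeta>1/10$, we bound it by $1\le10\zeta$.

By (6), $\mathbb E\zeta^2\lesssim\Lambda/n$. The probability of any disagreement is therefore $O(k\sqrt{m\Lambda/n})$. This is at most $\rho/2$ when $n$ is a large enough constant multiple of $mkN_*$.

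**Time:** It suffices to give computable bounds, of polynomial expectation, on the densities relative to $\nu$. Since $\lambda_j\le1$, we have $\|F\|\le s_2+\sigma^2=\xi/\delta^2+\sigma^2$. Each conditional Gaussian law $\mathcal N(a,b^2)$ satisfies $\sigma^2\le b^2\le\|F\|$ and $\mathbb Ea^2\le\mathbb E\|F\|$. Its density relative to $\nu$ is $O((1+a^2+b^2)/\sigma)$, which has polynomial expectation.

For the pole, note that $1/\mu\le\sqrt{s_2}$. If $\lambda_1\le\mu/2$, then $(\mu-\lambda_1)^{-1}\le2\sqrt{s_2}$. Otherwise $(\mu-\lambda_1)^{-2}\le s_2/\lambda_1\le2s_2^{3/2}$. In both cases

$$s_3\le\frac{s_2}{\mu-\lambda_1}\le2s_2(1+s_2),$$

so the density (2) is $O(\delta^{-2})$. For $\mu\ge2$, it is also $O(\mu^{-5})$. Its density relative to $\nu$ is thus $O(\delta^{-2})$. ∎

## E Lower Bound

**Lemma 5 (Spiked Model).** Let $1\le k\le m/2$, $\theta>0$ and $\rho\le1/10$. Suppose that, for every rank-$k$ projection $P$, an algorithm given $n$ samples from $\mathcal N(0,I+\theta P)$ is $\rho$-replicable and outputs a rank-$k$ projection $\Pi$ with $\mathbb E[k-\operatorname{tr}(P\Pi)]\le k/20$. Then

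$$n\ge10^{-4}\,\frac{m^2k}{\rho^2}\Big(\frac1{\theta^2}+\frac1\theta\Big).$$

*Proof.* Let $O$ be a Haar orthogonal matrix with columns $o_i$, and let $P=\sum_{i\le k}o_io_i^{\mathsf T}$. For $i\le k<j$, let $\partial_{ij}$ differentiate along the rotation of $o_i$ toward $o_j$ in their common plane. Let $\nabla$ collect these derivatives.

**An integration by parts:** For fixed $\Pi$, put $\phi_\Pi=\operatorname{tr}(P\Pi)$. Then

$$\partial_{ij}\phi_\Pi=2o_i^{\mathsf T}\Pi o_j,\qquad\partial_{ij}^2\phi_\Pi=2\big(o_j^{\mathsf T}\Pi o_j-o_i^{\mathsf T}\Pi o_i\big).$$

Consequently $\|\nabla\phi_\Pi\|\le2\sqrt k$ and $\sum_{i\le k<j}\partial_{ij}^2\phi_\Pi=2(k^2-m\phi_\Pi)$. By Haar invariance, $\mathbb E\,\partial_{ij}(g\,\partial_{ij}\phi_\Pi)=0$ for every smooth $g$. Hence

$$2\,\mathbb E\big[g\,(m\phi_\Pi-k^2)\big]=\mathbb E\langle\nabla g,\nabla\phi_\Pi\rangle. \tag{8}$$

**Dominant outputs:** Fix the seed $r$, and let $\pi_\Pi(O)=\mathbb P_{\mathcal S}(\mathcal A(\mathcal S;r)=\Pi)$. This is smooth in $O$, because the Gaussian density can be differentiated under the integral. Along a unit direction $(a_{ij})$, the covariance $\Sigma=I+\theta P$ has derivative

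$$\dot\Sigma=\theta\sum_{i\le k<j}a_{ij}(o_io_j^{\mathsf T}+o_jo_i^{\mathsf T}).$$

The Fisher information of one sample in this direction is

$$J=\tfrac12\operatorname{tr}\big[(\Sigma^{-1}\dot\Sigma)^2\big]=\frac{\theta^2}{1+\theta}.$$

A directional derivative of $\pi_\Pi$ is the covariance of an indicator with the score of the sample. Therefore $\|\nabla\pi_\Pi\|\le\frac12\sqrt{nJ}$.

Choose a smooth $\psi$ with $\psi=0$ on $[0,0.6]$, $\psi=1$ on $[0.8,1]$ and $0\le\psi'\le6$. Set $g_\Pi=\psi(\pi_\Pi)$. At each $O$, at most one $g_\Pi$ is nonzero.

For the fixed seed, only finitely many $g_\Pi$ are not identically zero. Indeed, the $\pi_\Pi$ are uniformly equicontinuous, so each such $\Pi$ has $\pi_\Pi>1/2$ on a ball of a fixed radius. These balls are disjoint subsets of a compact group.

Let $\pi_{\max}=\max_\Pi\pi_\Pi$. Given $O$ and $r$, two runs agree with probability $\sum_\Pi\pi_\Pi^2\le\pi_{\max}$. Replicability thus gives $\mathbb E_{O,r}(1-\pi_{\max})\le\rho$, and so

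$$\mathbb P_{O,r}(\pi_{\max}<0.8)\le5\rho. \tag{9}$$

**Comparing the two sides:** Apply (8) with $g=g_\Pi$, sum over $\Pi$, and average over $r$. At each point at most one gradient $\nabla g_\Pi$ is nonzero, and only if $\pi_{\max}<0.8$. By (9), the right side is at most

$$6\cdot\tfrac12\sqrt{nJ}\cdot2\sqrt k\cdot5\rho=30\rho\sqrt{nJk}.$$

For the left side, $k\le m/2$ gives $2(m\phi_\Pi-k^2)\ge mk-2m(k-\phi_\Pi)$. By (9), $\mathbb E\sum_\Pi g_\Pi\ge1-5\rho\ge1/2$. Since $g_\Pi\le2\pi_\Pi$ and $k-\phi_\Pi\ge0$, the accuracy hypothesis gives $\mathbb E\sum_\Pi g_\Pi(k-\phi_\Pi)\le k/10$. The left side is therefore at least $0.3\,mk$.

It follows that $nJ\ge10^{-4}m^2k/\rho^2$. ∎

**Proof of Theorem 5.** Set $\theta=320m\varepsilon/k$, so that $3\theta k/m\le1$. Give the algorithm samples $X=Z/\|Z\|$, where $Z\sim\mathcal N(0,I+\theta P)$. By symmetry, $C=aP+b(I-P)$ with $\operatorname{tr}C=1$. For $B\sim\mathrm{Beta}(k/2,(m-k)/2)$,

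$$ka-\frac km=\mathbb E\Big[\frac{(1+\theta)B}{1+\theta B}-B\Big]=\theta\,\mathbb E\frac{B(1-B)}{1+\theta B}.$$

We have $\mathbb E[B(1-B)]=\frac{k(m-k)}{m(m+2)}\ge\frac k{4m}$. Under the law of $B$ reweighted by $B(1-B)$, its mean is $\frac{k+2}{m+4}\le\frac{3k}m$. Jensen's inequality then gives $a-1/m\ge\theta/(8m)$. In particular $b\le1/m$, so $a-b\ge40\varepsilon/k$.

Since $\operatorname{ex}_C(\Pi)=(a-b)(k-\operatorname{tr}(P\Pi))$, an accurate output has $k-\operatorname{tr}(P\Pi)\le k/40$. Including the failure probability, $\mathbb E[k-\operatorname{tr}(P\Pi)]\le k/20$. Lemma 5, applied to the algorithm preceded by normalization, gives

$$n\ge\frac{10^{-4}}{\rho^2}\Big(\frac{k^3}{320^2\varepsilon^2}+\frac{k^2m}{320\,\varepsilon}\Big). \qquad ∎$$

**Proof of Corollary 1.** For a centered Gaussian vector with $\|C\|\le1$,

$$\mathbb E[\|X\|^2XX^{\mathsf T}]=(\operatorname{tr}C)C+2C^2\preceq3mC.$$

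Thus $X/\sqrt{3m}$ satisfies (1). Theorem 3 with accuracy $\varepsilon/(3m)$ gives the upper bound, using $\varepsilon\le k$.

For the lower bound, take $C=(I+\theta P)/2$ with $\theta=80\varepsilon/k\le1$. Its eigengap is $40\varepsilon/k$, so the hypothesis of Lemma 5 holds as above after rescaling the samples. The $\theta^{-2}$ term of that lemma gives the claim. ∎
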